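\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,mathpartir,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\setlist{nosep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Srt}{\mathrm{Sort}\,}
\newcommand{\Prop}{\mathrm{Prop}}
\newcommand{\Id}{\mathsf{Id}\,}
\newcommand{\refl}{\mathsf{refl}\,}
\newcommand{\J}{\mathsf{J}\,}
\newcommand{\fst}{\mathsf{fst}\,}
\newcommand{\snd}{\mathsf{snd}\,}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\False}{\mathsf{False}}
\newcommand{\ctx}{\ \mathsf{ctx}}
\newcommand{\imax}{\operatorname{imax}}
\newcommand{\Env}{\mathcal{S}}
\newcommand{\G}{\Gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}{\longrightarrow}
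\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\tv}{\operatorname{tv}}
\newcommand{\rn}[1]{\textsc{#1}}

\title{Consistency of the Eigenius Kernel Theory\\ by Collapsing Its Universes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set model that sends all proofs to one point has to know which terms are proofs. When conversion
is untyped, it also has to know that reduction and substitution leave the answer unchanged. For the
kernel type theory of Eigenius, Will establishes this with two bidirectional systems and an annotated
reduction for each, and then translates declarative derivations and environments into those systems.

This paper gives a shorter proof of the resulting theorem: in ZFC with an increasing
$\omega$-sequence of inaccessible cardinals, $\False$ has no closed inhabitant over a well-formed
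environment whose axioms have elements in the stratified model. The theory and the model are Will's.
Proofs are recognized in an auxiliary calculus in which all universes above $\Prop$ are identified
and conversion has no typing premise. That calculus is inconsistent, but it has no subsumption and
its metatheory is short. Soundness of the model then follows by one induction on declarative
derivations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The kernel of Eigenius \citep{wbf2026} is specified by a dependent type theory with an impredicative
universe of propositions, cumulative data universes, dependent functions and pairs, identity types,
inductive families, and untyped conversion. Its consistency is Theorem~2.46 of \citet{will2026},
referred to below as \emph{the book}. This paper gives a new proof.

\begin{theorem}[Consistency]\label{thm:main}
Work in ZFC with inaccessible cardinals $\kappa_0<\kappa_1<\cdots$. Let $\Env$ be a well-formed
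environment that meets its obligation, that is, whose axioms have elements in the stratified model
(Definition~\ref{def:obligation}). In the declarative system over $\Env$, no closed term has type
$\False$, and none has type $\Pi P{:}\Prop.\,P$.
\end{theorem}

Proposition~\ref{prop:same} checks that every environment covered by the book's theorem satisfies
this hypothesis. Apart from elementary set theory, the only result used without proof is the
confluence of orthogonal rewriting systems.

\paragraph{The difficulty.}
The stratified model interprets a proof as $\emptyset$ and a data function as its graph. Whether a
term is a proof depends on its type, and a term can have many types, both because of subsumption and
because pairs carry no annotation. The book therefore reads the answer off derivations in two
bidirectional systems, $\mathcal{K}_0$ and $\mathcal{K}_1$. These systems are not closed under
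ordinary reduction, so each needs an annotated reduction to which ordinary steps can be lifted.
Declarative derivations and environments must then be translated into $\mathcal{K}_1$.

\paragraph{A coarse calculus.}
The calculus that classifies terms does not have to be consistent. It has to type every kernel term,
be closed under reduction and substitution, and never classify a term in two ways. This allows two
simplifications. First, all positive universe levels can be identified. Since $\Prop$ lies below no
other universe, every subsumption then becomes a conversion. Second, contexts and targets of
conversion need not be well formed, so inversion and context conversion are immediate. Only the
ambiguity of unannotated pairs and reflexivity proofs remains, and a relation with four clauses
describes it. The true levels are used afterwards, in the semantic argument.

\paragraph{Results from related theories.}
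Separating proofs from data in order to validate untyped conversion is the method of
\citet{mw2003}. \citet{werner2008} applies it to a cumulative theory with tagged variables and
annotated pairs, which has principal types. \citet{lw2011} avoid the separation by using typed
equality. The model below is the book's, and so are the one-directional invariance lemma, the use of
forced fields in the $\iota$-rule, and the use of a singleton family to bound the size of an
inductive family. The relation of Definition~\ref{def:sim} is an untyped counterpart of the book's
\emph{observations}. Partial interpretations go back to \citet{streicher1991}, and the fixed-point
semantics of families to \citet{dybjer1991}.

Mapping a type system into the calculus with $\mathrm{Type}:\mathrm{Type}$ of \citet{ml1971} is a
familiar device from pure type systems \citep[see][]{barendregt1992}. \citet{ccflmw2026} and
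\citet{cs2026} likewise disregard levels in the domain models with which they prove injectivity of
type formers. The contribution here is to let such a calculus supply the sorts of the stratified
model, in place of the bidirectional systems.

\paragraph{The structure of this paper.}
Section~\ref{sec:theory} recalls the theory. Section~\ref{sec:sorts} classifies terms.
Sections~\ref{sec:model} and~\ref{sec:inductive} interpret the rules and the inductive declarations,
and Section~\ref{sec:consistency} proves the theorem. Section~\ref{sec:scope} compares the two proofs.

\section{The kernel theory}
\label{sec:theory}

\paragraph{Syntax.}
Levels are built from parameters by $0$, successor, $\max$, and $\imax$, where $\imax(m,0)=0$ and
$\imax(m,n)=\max(m,n)$ for $n>0$. Levels are compared under all numerical values of their parameters.
The cumulativity order $m\le_c n$ holds when $m=n=0$ or $0<m\le n$. The terms are
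\begin{align*}
 &x \mid c.\{\bar\ell\} \mid \Srt\ell \mid \Pi x{:}A.\,B \mid \lambda x{:}A.\,b \mid f\,a
   \mid \Sigma x{:}A.\,B \mid \pair ab \mid \fst p \mid \snd p\\
 &\quad\mid \Id A\,a\,b \mid \refl a \mid \J a\,C\,d\,b\,p \mid (a:A),
\end{align*}
and $\Prop=\Srt0$. Write $T_c$ for the declared type of a constant at the given levels, and $B[a]$ for
$B[a/x]$. Bound variables are always chosen fresh. Reduction is the compatible closure of
\begin{gather*}
 (\lambda x{:}A.\,b)\,a\step b[a],\qquad \fst\pair ab\step a,\qquad \snd\pair ab\step b,\\
 \J a\,C\,d\,b\,(\refl a')\step d,\qquad (a:A)\step a,
\end{gather*}
the unfolding $\delta$ of transparent definitions, and the rule $\iota$ below. The relation
$A\equiv B$ is joinability up to equivalent levels. Figure~\ref{fig:decl} gives the declarative
rules.

\begin{figure}[t]
\footnotesize
\begin{mathpar}
\inferrule{ }{\cdot\ctx}\and
\inferrule{\G\vdash A:\Srt m}{\G,x{:}A\ctx}\and
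\inferrule*[right=Var]{\G\ctx\\ (x{:}A)\in\G}{\G\vdash x:A}\and
\inferrule*[right=Const]{\G\ctx}{\G\vdash c:T_c}\and
\inferrule*[right=Sort]{\G\ctx}{\G\vdash \Srt n:\Srt(n+1)}\and
\inferrule*[right=$\Pi$-F]{\G\vdash A:\Srt m\\ \G,x{:}A\vdash B:\Srt n}
  {\G\vdash \Pi x{:}A.\,B:\Srt\imax(m,n)}\and
\inferrule*[right=$\Pi$-I]{\G,x{:}A\vdash b:B}{\G\vdash\lambda x{:}A.\,b:\Pi x{:}A.\,B}\and
\inferrule*[right=$\Pi$-E]{\G\vdash f:\Pi x{:}A.\,B\\ \G\vdash a:A}{\G\vdash f\,a:B[a]}\and
\inferrule*[right=$\Sigma$-F]{\G\vdash A:\Srt m\\ \G,x{:}A\vdash B:\Srt n}
  {\G\vdash \Sigma x{:}A.\,B:\Srt\max(m,n)}\and
\inferrule*[right=$\Sigma$-I]{\G\vdash a:A\\ \G\vdash b:B[a]\\ \G,x{:}A\vdash B:\Srt n}
  {\G\vdash\pair ab:\Sigma x{:}A.\,B}\and
\inferrule*[right=$\Sigma$-E]{\G\vdash p:\Sigma x{:}A.\,B}
  {\G\vdash\fst p:A\\ \G\vdash\snd p:B[\fst p]}\and
\inferrule*[right=Id-F]{\G\vdash A:\Srt n\\ \G\vdash a:A\\ \G\vdash b:A}
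  {\G\vdash\Id A\,a\,b:\Prop}\and
\inferrule*[right=Id-I]{\G\vdash a:A}{\G\vdash\refl a:\Id A\,a\,a}\and
\inferrule*[right=Id-E]{\G\vdash C:\Pi y{:}A.\,\Id A\,a\,y\to\Srt v\\
  \G\vdash d:C\,a\,(\refl a)\\\\ \G\vdash b:A\\ \G\vdash p:\Id A\,a\,b}
  {\G\vdash\J a\,C\,d\,b\,p:C\,b\,p}\and
\inferrule*[right=Ann]{\G\vdash A:\Srt n\\ \G\vdash a:A}{\G\vdash(a:A):A}\and
\inferrule*[right=Conv]{\G\vdash a:A\\ A\equiv B\\ \G\vdash B:\Srt n}{\G\vdash a:B}\and
\inferrule*[right=Sub]{\G\vdash a:A\\ \G\vdash A\le B\\ \G\vdash B:\Srt n}{\G\vdash a:B}\and
\inferrule*[right=S-Conv]{A\equiv B\\ \G\vdash A:\Srt m\\ \G\vdash B:\Srt n}{\G\vdash A\le B}\and
\inferrule*[right=S-Cum]{\G\ctx\\ m\le_c n}{\G\vdash\Srt m\le\Srt n}\and
\inferrule*[right=S-Trans]{\G\vdash A\le B\\ \G\vdash B:\Srt n\\ \G\vdash B\le C}
  {\G\vdash A\le C}\and
\inferrule*[right=S-$\Pi$]{A\equiv A'\\ \G,x{:}A'\vdash B\le B'\\
  \G\vdash\Pi x{:}A.\,B:\Srt m\\ \G\vdash\Pi x{:}A'.\,B':\Srt n}
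  {\G\vdash\Pi x{:}A.\,B\le\Pi x{:}A'.\,B'}
\end{mathpar}
\caption{The declarative system.}
\label{fig:decl}
\end{figure}

\paragraph{Declarations.}
An environment is a finite list of axioms, transparent or opaque definitions, and inductive
declarations, with fresh names and with level parameters. It is \emph{well formed} if each
declaration is correct over the list $\Env_0$ of those before it. An axiom or a definition needs
$\vdash T_c:\Srt n$, and the body of a definition must have type $T_c$. An inductive declaration
introduces a family $D$ and constructors $c_k$ with
\[
 T_D=\Pi\Delta_P.\,\Pi\Delta_I.\,\Srt\ell,\qquad
 T_{c_k}=\Pi\Delta_P.\,\Pi\Delta_k.\,D\,\bar p\,\bar t_k .
\]
The telescopes $\Delta_P$, $\Delta_I$, and $\Delta_k$ declare the parameters $\bar p$, the indices
$\bar z$, and the fields $y_j{:}B_j$. The conditions are as follows, with all syntactic tests made
after erasing annotations.
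\begin{enumerate}[label=(I\arabic*),leftmargin=2.6em]
\item $T_D$ inhabits a universe over $\Env_0$. Over $\Env_0$ with $D$ added as an axiom, each
  $\Pi\Delta_k.\,D\,\bar p\,\bar t_k$ inhabits a universe in the context $\Delta_P$.
\item Over that extension, $\Delta_P,y_1{:}B_1,\dots,y_{j-1}{:}B_{j-1}\vdash B_j:\Srt\ell_j$, where
  $\ell_j\le\ell$ unless $\ell$ is identically $0$.
\item $D$ does not occur in $\bar t_k$. Each $B_j$ either does not mention $D$ or is
  \emph{recursive}: it is $\Pi\Theta_j.\,D\,\bar p\,\bar s_j$, with $D$ absent from $\Theta_j$ and
  $\bar s_j$.
\item No recursive field occurs in a later non-recursive $B_j$ or in a later $\Theta_j$.
\end{enumerate}
$\False$ is the family in $\Prop$ with no parameters, indices, or constructors.

\paragraph{Recursors.}
A field $y_j$ is \emph{forced} if it is a result index $t_{k,i}$ and $B_j$ is the $i$-th type of
$\Delta_I$ instantiated at $t_{k,1},\dots,t_{k,i-1}$. The family is a \emph{subsingleton} if $\ell$ is
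identically $0$, there is at most one constructor, and every unforced field has $B_j:\Prop$. The
elimination level $v$ is a new parameter if $1\le\ell$ or the family is a subsingleton, and is $0$
otherwise. With $j$ ranging over the recursive fields and $\bar\theta_j$ the variables of $\Theta_j$,
put
\begin{align*}
 M_k&=\Pi\Delta_k.\,\Pi\big(h_j:\Pi\Theta_j.\,C\,\bar s_j\,(y_j\,\bar\theta_j)\big)_j.\;
       C\,\bar t_k\,(c_k\,\bar p\,\bar y),\\
 \Xi&=\Delta_P,\ C:\Pi\Delta_I.\,D\,\bar p\,\bar z\to\Srt v,\ (m_k:M_k)_k,\\
 T_{\rec}&=\Pi\Xi.\,\Pi\Delta_I.\,\Pi x{:}D\,\bar p\,\bar z.\;C\,\bar z\,x,\\
 R_k&=m_k\,\bar y\,\big(\lambda\Theta_j.\,\rec\,\bar p\,C\,\bar m\,\bar s_j\,(y_j\,\bar\theta_j)\big)_j .
\end{align*}
The rule $\iota$ is
\[
 \rec\,\bar q\,\bar e\,(c_k\,\bar q'\,\bar a)\step R_k\sigma .
\]
Here $\bar q,\bar e,\bar q',\bar a$ are arbitrary lists with the lengths of
$\Xi,\Delta_I,\Delta_P,\Delta_k$, and the levels of $c_k$ are arbitrary. The substitution $\sigma$
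sends the variables of $\Xi$ to $\bar q$, an unforced field $y_j$ to $a_j$, and a field forced at
position $i$ to $e_i$.

\paragraph{Ground terms.}
Give the level parameters numerical values, evaluate all levels, and erase all annotations. A
reduction step becomes a step or an equality, so a derivation becomes a derivation without \rn{Ann}
in which $\equiv$ is plain joinability. From now on all terms and derivations have this form. A
declaration stands for all of its numerical instances, and each instance is a separate constant.

\section{Sorts}
\label{sec:sorts}

Fix a well-formed environment $\Env$. The \emph{collapse} of a term replaces every positive level by
$1$, both in universes and in constants. Whether a level expression vanishes depends only on which of
its parameters vanish. Declared types and reduction rules therefore descend to collapsed terms, and
a step collapses to a step. Write $A\approx B$ if the collapses of $A$ and $B$ are convertible. This
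is a congruence that is closed under substitution. In this section a term is identified with its
collapse, and $\eps$ ranges over $\{0,1\}$.

\begin{lemma}[Injectivity]\label{lem:inj}
Convertible terms have a common reduct. Two terms of the forms $\Srt\eps$, $\Pi x{:}A.\,B$,
$\Sigma x{:}A.\,B$, $\Id A\,a\,b$, or $D\,\bar a$ are convertible only if they have the same form,
with the same $\eps$ or $D$, and convertible components.
\end{lemma}

\begin{proof}
Every left-linear, non-overlapping combinatory reduction system is confluent
\citep[Theorem~II.3.11]{klop1980}. No left-hand side of the collapsed rules repeats a metavariable,
and no term matches two rules at its root. The proper non-variable subterms of the left-hand sides
are abstractions, pairs, reflexivity proofs, constructor applications, and recursors short of
arguments, none of which is a redex. So the theorem applies. A term of one of the listed forms
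reduces only inside its components.
\end{proof}

\subsection{Coarse typing}

\begin{definition}[Coarse typing]
The judgment $\G\Vdash t:A$ is generated by Figure~\ref{fig:coarse}, using all the constants of
$\Env$. Its context is any list of declarations of distinct variables. For a substitution $\sigma$,
the notation $\G\Vdash\sigma:\Delta$ means that $\G\Vdash x\sigma:A\sigma$ for each $x{:}A$ in
$\Delta$; such a substitution is \emph{typed}. The same notation applies to a list of arguments for a
telescope.
\end{definition}

\begin{figure}[t]
\small
\begin{mathpar}
\inferrule{(x{:}A)\in\G}{\G\Vdash x:A}\and
\inferrule{ }{\G\Vdash c:T_c}\and
\inferrule{ }{\G\Vdash\Srt\eps:\Srt1}\and
\inferrule{\G\Vdash t:A\\ A\approx B}{\G\Vdash t:B}\\
\inferrule{\G,x{:}A\Vdash B:\Srt\eps}{\G\Vdash\Pi x{:}A.\,B:\Srt\eps}\and
\inferrule{\G,x{:}A\Vdash b:B}{\G\Vdash\lambda x{:}A.\,b:\Pi x{:}A.\,B}\and
\inferrule{\G\Vdash f:\Pi x{:}A.\,B\\ \G\Vdash a:A}{\G\Vdash f\,a:B[a]}\and
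\inferrule{\G\Vdash A:\Srt\eps\\ \G,x{:}A\Vdash B:\Srt\eps'}
  {\G\Vdash\Sigma x{:}A.\,B:\Srt\max(\eps,\eps')}\and
\inferrule{\G\Vdash a:A\\ \G\Vdash b:B[a]}{\G\Vdash\pair ab:\Sigma x{:}A.\,B}\and
\inferrule{\G\Vdash p:\Sigma x{:}A.\,B}{\G\Vdash\fst p:A\\ \G\Vdash\snd p:B[\fst p]}\and
\inferrule{\G\Vdash a:A\\ \G\Vdash b:A}{\G\Vdash\Id A\,a\,b:\Srt0}\and
\inferrule{ }{\G\Vdash\refl a:\Id A\,a\,a}\and
\inferrule{\G\Vdash d:C\,a\,(\refl a)\\ \G\Vdash p:\Id A\,a\,b}{\G\Vdash\J a\,C\,d\,b\,p:C\,b\,p}
\end{mathpar}
\caption{Coarse typing. Premises that the classification of terms does not need are dropped.}
\label{fig:coarse}
\end{figure}

\begin{lemma}[Substitution and inversion]\label{lem:struct}
\leavevmode
\begin{enumerate}
\item If $\G\Vdash\sigma:\Delta$ and $\Delta\Vdash t:A$, then $\G\Vdash t\sigma:A\sigma$. In
  particular, a context may be extended, and its types may be replaced by convertible ones.
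\item If $\G\Vdash t:A$, then the rule for the outermost former of $t$ derives $\G\Vdash t:A'$ for
  some $A'\approx A$.
\item If $T_c=\Pi\Delta.\,B$ and $\G\Vdash c\,\bar a:A$, with one argument for each entry of
  $\Delta$, then $\G\Vdash\bar a:\Delta$ and $A\approx B[\bar a]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) is an induction on the derivation, first for renamings, which gives weakening, and then for all
$\sigma$. For (2), remove the final conversions. (3) follows from (2) and Lemma~\ref{lem:inj} by
induction on the number of arguments.
\end{proof}

The next lemma applies to derivations over any initial segment of $\Env$, with or without the next
family added as an axiom. Note that a declarative derivation in a context $\G_1,x{:}A,\G_2$ always
contains a smaller derivation of $\G_1\vdash A:\Srt n$ for some $n$.

\begin{lemma}[Embedding]\label{lem:embed}
\leavevmode
\begin{enumerate}
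\item If $\G\vdash A\le B$, then $A\approx B$. If $\G\vdash t:A$, then $\G\Vdash t:A$.
\item Every $T_c$ has a universe as a coarse type, and
  $\Xi,\Delta_k\Vdash R_k:C\,\bar t_k\,(c_k\,\bar p\,\bar y)$.
\item If $\G\vdash t:A$, then $\G\Vdash A:\Srt\eps$ for some $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The two sides of \rn{S-Cum} have the same collapse, and the other subsumption rules hold for the
congruence $\approx$. Each typing rule then becomes a coarse rule with surplus premises. For
\rn{$\Pi$-F}, the levels $\imax(m,n)$ and $n$ have the same collapse.

(2) For constants other than recursors, apply (1) to the premises of the declaration. Inverting the
judgments of (I1) and (I2) and applying Lemma~\ref{lem:struct}(3) to $D$ shows that $\bar t_k$ and
$\bar s_j$ are typed against $\Delta_I$. Hence in $M_k$, $T_{\rec}$, and $R_k$ each displayed argument
has the type that its head expects, and the rules for $\Pi$, $\lambda$, and application give the
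claims.

(3) Use induction on the derivation. The context supplies the claim for \rn{Var}, part (2) for
\rn{Const}, and a premise for \rn{Conv} and \rn{Sub}. For \rn{Sort} and the formation rules the type
is a universe. For an introduction rule, apply the coarse formation rule. For \rn{$\Pi$-E} and
\rn{$\Sigma$-E}, invert the induction hypothesis and substitute. For \rn{Id-E}, apply $C$ to $b$ and
$p$.
\end{proof}

\begin{lemma}[Subject reduction]\label{lem:sr}
If $\G\Vdash t:T$ and $t\step t'$, then $\G\Vdash t':T$. If $t$ is an $\iota$-redex, its substitution
satisfies $\G\Vdash\sigma:\Xi,\Delta_k$.
\end{lemma}

\begin{proof}
Use induction on $t$, with inversion and injectivity. For a step inside a subterm, reapply the rule
for $t$: the contexts and types in that rule change only up to $\approx$. The steps at the root
remain.

For $(\lambda x{:}A.\,b)\,a$, inversion gives $\G,x{:}A\Vdash b:B$ and $\G\Vdash a:A$ with
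$T\approx B[a]$, and substitution applies. For a projection of $\pair ab$, it gives $a:A$ and $b:B[a]$,
with $T$ convertible to the type of the selected component. For $\J a\,C\,d\,b\,(\refl a')$, it gives
$a\approx a'\approx b$, so $T\approx C\,a\,(\refl a)$, which is a type of $d$. For $\delta$, the body
has type $T_c$ by Lemma~\ref{lem:embed}(1).

Let $t=\rec\,\bar q\,\bar e\,w$ with $w=c_k\,\bar q'\,\bar a$. Apply Lemma~\ref{lem:struct}(3) to
$\rec$ and to $c_k$. This gives $T\approx(C\sigma)\,\bar e\,w$ and two convertible types for $w$, both
applied families. By injectivity, $\rec$ and $c_k$ belong to the same collapsed instance of $D$, and
$\bar q'$ is convertible to the parameters in $\bar q$. So $\sigma_0=(\bar q,\bar a)$ is typed against
$\Xi,\Delta_k$, and $\bar e\approx\bar t_k\sigma_0$. If $y_j$ is forced at position $i$, then
$e_i\approx a_j$. Moreover $e_i$ has the $i$-th type of $\Delta_I$ at $e_1,\dots,e_{i-1}$, which is
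convertible to $B_j\sigma_0$ by the definition of forcing. Thus $\sigma$ is pointwise convertible to
$\sigma_0$ and is typed as well. Substituting in Lemma~\ref{lem:embed}(2) gives $R_k\sigma$ a type
convertible to $T$.
\end{proof}

\subsection{Sort agreement}

Types are still not unique. For $a:A$, the pair $\pair a{\refl a}$ inhabits both
$\Sigma x{:}A.\,\Id A\,x\,a$ and $\Sigma x{:}A.\,\Id A\,a\,x$. The two families do agree at the first
component of the pair, which suggests comparing types relative to a term.

\begin{definition}[Agreement at a term]\label{def:sim}
$A\sim_t B$ is the least relation on untyped terms that holds in each of these cases:
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item $A\approx B$;
\item $A$ and $B$ are both convertible to identity types;
\item $A\approx\Pi x{:}E.\,A'$, $B\approx\Pi x{:}E.\,B'$, and $A'\sim_{t\,x}B'$, with $x$ fresh;
\item $A\approx\Sigma x{:}A_1.\,A_2$, $B\approx\Sigma x{:}B_1.\,B_2$, $A_1\sim_{\fst t}B_1$, and
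  $A_2[\fst t]\sim_{\snd t}B_2[\fst t]$.
\end{enumerate}
\end{definition}

By induction, the relation is closed under substitution and under $\approx$ in each of its three
arguments. By Lemma~\ref{lem:inj}, two related universes are equal, the codomains of two related
$\Pi$-types are related as in (iii), and the components of two related $\Sigma$-types as in (iv).

\begin{lemma}[Uniqueness]\label{lem:unique}
If $\G\Vdash t:A$ and $\G\Vdash t:B$, then $A\sim_t B$.
\end{lemma}

\begin{proof}
Use induction on $t$ and invert both judgments. For a variable, a constant, a universe, an identity
type, or a $\mathsf J$-term, the rule determines the type, so (i) holds. For a $\Pi$- or
$\Sigma$-type, the induction hypothesis makes the universes in the premises equal, and (i) holds
again. For $\refl a$, use (ii).

For $t=\lambda x{:}E.\,b$, the induction hypothesis relates the codomains at $b\approx t\,x$, which
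gives (iii). For $t=\pair ab$, it gives $A_1\sim_a B_1$ and $A_2[a]\sim_b B_2[a]$. Since
$a\approx\fst t$ and $b\approx\snd t$, this is (iv). For $t=f\,a$, it relates the two $\Pi$-types of
$f$, so their codomains are related at $f\,x$; substitute $a$ for $x$. For a projection of $p$, it
relates the two $\Sigma$-types of $p$, and the claim is one of the two conditions in (iv).
\end{proof}

\begin{definition}[Sorts, proofs, and data]\label{def:sort}
A term $A$ \emph{has sort} $\eps$ in $\G$ if $\G\Vdash A':\Srt\eps$ for some $A'\approx A$. A term is a
\emph{proof} in $\G$ if it has a coarse type of sort $0$, and it is \emph{data} if it has a coarse
type of sort $1$.
\end{definition}

In particular, a term that inhabits a universe is data.

\begin{proposition}[Sort agreement]\label{prop:sorts}
\leavevmode
\begin{enumerate}
\item Having sort $\eps$, being a proof, and being data are preserved by reduction and by typed
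  substitution.
\item A term has at most one sort in $\G$.
\item If $\Pi x{:}A.\,B$ has sort $\eps$, so does $B$ in $\G,x{:}A$. If $\Sigma x{:}A.\,B$ has sort
  $\eps$, then $A$ and $B$ have sorts with maximum $\eps$. An identity type can only have sort $0$.
\item No term is both a proof and data in $\G$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) follows from Lemmas~\ref{lem:struct} and~\ref{lem:sr}.

(2) Let $A':\Srt\eps$ and $A'':\Srt\eps'$ be convertible. A common reduct has both types by
Lemma~\ref{lem:sr}, so $\eps=\eps'$ by Lemma~\ref{lem:unique}.

(3) The typed term that witnesses the sort reduces to a term of the given form with convertible
components. Apply Lemma~\ref{lem:sr}, inversion, and context conversion.

(4) Let $t$ have types $A$ and $B$, each with a sort. We show that the sorts are equal by induction on
$A\sim_t B$, for all contexts at once. Case (i) is (2), and case (ii) is (3). In case (iii), $t\,x$
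has types $A'$ and $B'$ in $\G,x{:}E$, and by (3) these have the sorts of $A$ and $B$; apply the
induction hypothesis. In case (iv), $\fst t$ has types $A_1$ and $B_1$, and $\snd t$ has types
$A_2[\fst t]$ and $B_2[\fst t]$. By (3) and (1), the sort of $A$ is the maximum of the sorts of $A_1$
and $A_2[\fst t]$, and likewise for $B$. Apply the induction hypothesis twice.
\end{proof}

By (1) and (3), a coarsely typed application is a proof if its head is a proof, and is data if its
head is data. An abstraction inherits the classification of its body.

\section{The stratified model}
\label{sec:model}

\paragraph{The interpretation.}
Put $U_0=\mathcal P(\{\emptyset\})$ and $U_{n+1}=V_{\kappa_n}$. Then $U_n\in U_{n+1}$ and
$U_n\subseteq U_{n+1}$, and each $U_{n+1}$ is closed under dependent products and sums. For a
statement $\varphi$, let $\tv(\varphi)$ be $\{\emptyset\}$ if $\varphi$ holds and $\emptyset$
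otherwise.

\begin{definition}[Values]\label{def:value}
Let $\nu$ be a partial map from constants to sets, and let $\rho$ assign sets to the variables of
$\G$. The value $\sem t_\G\rho$ is $\emptyset$ if $t$ is a proof in $\G$, and is undefined if $t$ is
neither a proof nor data. For data it is given by recursion on $t$, with $\G$ and $\rho$ left implicit
and with $\sem B_u$ short for $\sem B_{\G,x:A}\,\rho[x\mapsto u]$:
\begin{gather*}
 \sem x=\rho(x),\qquad \sem c=\nu(c),\qquad \sem{\Srt n}=U_n,\\
 \sem{\lambda x{:}A.\,b}=\{(u,\sem b_u)\mid u\in\sem A\},\qquad \sem{f\,a}=\sem f(\sem a),\\
 \sem{\pair ab}=(\sem a,\sem b),\qquad \sem{\fst p}=\pi_1\sem p,\qquad \sem{\snd p}=\pi_2\sem p,\\
 \sem{\Id A\,a\,b}=\tv(\sem a=\sem b),\qquad \sem{\J a\,C\,d\,b\,p}=\sem d .
\end{gather*}
The value of a $\Pi$- or $\Sigma$-type depends on its sort:
\[
\begin{array}{lll}
 & \text{sort }0 & \text{sort }1\\[2pt]
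 \Pi x{:}A.\,B\quad & \tv(\forall u\in\sem A.\ \emptyset\in\sem B_u)\quad
   & \prod_{u\in\sem A}\sem B_u\\[3pt]
 \Sigma x{:}A.\,B & \tv(\exists u\in\sem A.\ \emptyset\in\sem B_u)
   & \{(u,w)\mid u\in\sem A,\ w\in\sem B_u\}.
\end{array}
\]
A clause is defined only if all the values it mentions are defined, every function is applied within
its domain, and every projection is applied to a pair. The clauses for $\Sigma$ also have a
\emph{side condition}: $\sem A\subseteq\{\emptyset\}$ if $A$ has sort $0$, and every
$\sem B_u\subseteq\{\emptyset\}$ if $B$ has sort $0$.
\end{definition}

The collapse serves only to select a clause; the clauses use the true levels. A value depends on
$\rho$ and $\nu$ only at the free variables and constants of the term, and extending $\nu$ preserves
defined values. A statement of equality, membership, or inclusion asserts that its values are
defined. Write $e\sqsubseteq e'$ if $e$ is undefined or $e=e'$.

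\begin{lemma}[Substitution]\label{lem:subst}
Let $\G\Vdash\sigma:\Delta$, and suppose $\sem{x\sigma}_\G\rho=\rho'(x)$ for every variable $x$ that
is data in $\Delta$. Then $\sem t_\Delta\rho'\sqsubseteq\sem{t\sigma}_\G\rho$. In particular,
weakening and context conversion preserve defined values, and $\sem B_u\sqsubseteq\sem{B[a]}$ whenever
$\G\Vdash a:A$ and $\sem a=u$.
\end{lemma}

\begin{proof}
Use induction on $t$, and assume that the left side is defined. By Proposition~\ref{prop:sorts},
$\sigma$ preserves the classification of $t$ and every sort that its clause consults. If $t$ is a
proof, both sides are $\emptyset$. If $t$ is a data variable, the hypothesis applies. Otherwise both
sides use the same clause, and the induction hypothesis applies to its subterms. Under a binder,
extend $\sigma$ by $x\mapsto x$ and both assignments by the same $u$. The hypothesis on the old
variables then needs weakening. This is automatic when $\sigma$ is the identity and $\rho$ extends
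$\rho'$, so the induction is run first for that case and then in general.
\end{proof}

Below, $\Env_0$ is an initial segment of $\Env$, possibly with the next family added as an axiom.
Sorts are always computed over the whole of $\Env$.

\begin{definition}[Model of an environment]
The map $\nu$ is a \emph{model} of $\Env_0$ if:
\begin{enumerate}[label=(M\arabic*),leftmargin=3em]
\item $\sem c\in\sem{T_c}$ for every constant $c$ of $\Env_0$;
\item $\sem t_\G\rho\sqsubseteq\sem{t'}_\G\rho$ for every instance $t\step t'$ of a $\delta$- or
  $\iota$-rule of $\Env_0$, for all $\G$ and $\rho$, and under every extension of $\nu$.
\end{enumerate}
\end{definition}

\begin{lemma}[Reduction]\label{lem:red}
In a model of $\Env_0$, if $t\step t'$ by the rules of $\Env_0$, then
$\sem t_\G\rho\sqsubseteq\sem{t'}_\G\rho$. Hence joinable terms whose values are both defined have the
same value.
\end{lemma}

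\begin{proof}
Use induction on $t$, and assume that $\sem t$ is defined. If $t$ is a proof, so is $t'$. Otherwise
both are data. After a step inside a subterm the same clause applies, by
Proposition~\ref{prop:sorts}. The values it mentions are unchanged by the induction hypothesis,
together with context conversion if the step is in the domain of a binder.

Let $t=(\lambda x{:}A.\,b)\,a$ be contracted. The value of the abstraction has $u=\sem a$ in its
domain, so it is not $\emptyset$, and the abstraction is data. Hence $\sem t=\sem b_u$. Inversion gives
$\G\Vdash a:A$, and Lemma~\ref{lem:subst} applies. For a projection of $\pair ab$, the value of the
pair is an ordered pair and not $\emptyset$, so it is $(\sem a,\sem b)$. The $\mathsf J$-rule holds by
definition, and $\delta$ and $\iota$ hold by (M2).
\end{proof}

Let $\sem\G$ be the set of assignments that give each $x{:}A$ of $\G$ an element of the value of $A$
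at the preceding entries.

\begin{theorem}[Soundness]\label{thm:sound}
Let $\nu$ be a model of $\Env_0$, and let $\rho\in\sem\G$. For derivations over $\Env_0$, if
$\G\vdash t:A$ then $\sem t\in\sem A$, and if $\G\vdash A\le B$ then $\sem A\subseteq\sem B$.
\end{theorem}

\begin{proof}
Use induction on the size of the derivation. By Lemma~\ref{lem:embed}, in each judgment $t:A$ the
type $A$ is data and has a sort. By Proposition~\ref{prop:sorts}, $t$ is a proof if that sort is $0$
and is data if it is $1$, and never both. The induction hypothesis also applies to the entries of
every context in the derivation.
\begin{itemize}[leftmargin=1.4em]
\item \rn{Var}. By weakening, $\rho(x)\in\sem A$. If $x$ is a proof, its entry was formed in $\Srt0$,
  so $\sem A\in U_0$ and $\rho(x)=\emptyset$. In either case $\sem x=\rho(x)$.
\item \rn{Const} follows from (M1) and weakening.
\item \rn{Sort} and the formation rules follow from the closure properties of the $U_n$, since a
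  truth value lies in $U_0$. The side condition for $\Sigma$ holds because a premise of sort $0$ has
  its value in $U_0$.
\item \rn{$\Pi$-I}. We have $\sem b_u\in\sem B_u$ for all $u\in\sem A$. In sort $1$ the graph lies in
  the product. In sort $0$ each $\sem b_u$ is $\emptyset$, so the $\Pi$-type denotes $\{\emptyset\}$.
\item \rn{$\Pi$-E}. Here $u=\sem a\in\sem A$ and $\sem{B[a]}=\sem B_u$. This set contains $\sem f(u)$
  in sort $1$, and $\emptyset$ in sort $0$.
\item \rn{$\Sigma$-I}. The value of the $\Sigma$-type is defined as for \rn{$\Sigma$-F}, and
  $\sem b\in\sem B_u$ for $u=\sem a\in\sem A$. This settles sort $1$. In sort $0$, $b$ is a proof, so
  the $\Sigma$-type denotes $\{\emptyset\}$.
\item \rn{$\Sigma$-E}. There are $u\in\sem A$ and $w\in\sem B_u$, with $\sem p=(u,w)$ if $p$ is data.
  If a projection is data, then so is $p$, and the projection denotes its component. If it is a proof,
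  the side condition makes that component $\emptyset$. So $\sem{\fst p}=u$ and $\sem{\snd p}=w$ in all
  cases, and $\sem{B[\fst p]}=\sem B_u$.
\item \rn{Id-I}. The type denotes $\{\emptyset\}$, and $\refl a$ is a proof.
\item \rn{Id-E}. The premise for $p$ gives $\sem a=\sem b$ and $\sem p=\emptyset$. Inverting the
  coarse formation of its type gives $\G\Vdash a:A$. Thus $C\,a\,(\refl a)$ and $C\,b\,p$ both have
  coarse type $\Srt v$, and both denote $\sem C(\sem a)(\emptyset)$. The $\mathsf J$-term is therefore
  classified like $d$ and denotes $\sem d$, which lies in that set.
\item \rn{Conv} and \rn{S-Conv}. Both types have values by the induction hypothesis, so
  Lemma~\ref{lem:red} applies.
\item \rn{Sub}, \rn{S-Cum}, and \rn{S-Trans} are immediate.
\item \rn{S-$\Pi$}. Both $\Pi$-types have values, and they have the same sort because they are related
  by $\approx$. Lemma~\ref{lem:red} gives $\sem A=\sem{A'}$. Context conversion and the induction
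  hypothesis give $\sem B_u\subseteq\sem{B'}_u$. Both clauses for $\Pi$ are monotone in these sets.
  \qedhere
\end{itemize}
\end{proof}

\section{Inductive families}
\label{sec:inductive}

\paragraph{Telescopes.}
Let $\sem\Delta$ be the set of tuples of values for a telescope $\Delta$. Suppose that the entries of
$\Delta$ and a type $B$ over $\Delta$ have sorts and values, and that those of sort $0$ denote subsets
of $\{\emptyset\}$. Then $\sem{\Pi\Delta.\,B}$ can be identified with the set of dependent functions
on $\sem\Delta$. In sort $1$ this is currying; in sort $0$, read $\emptyset$ as the constant function
with value $\emptyset$. Each variable of $\Delta$ denotes its entry in the tuple, $\lambda\Delta.\,b$
denotes the function defined by $b$, and a full application denotes evaluation.

This applies to the types in (I1) and (I2) by Theorem~\ref{thm:sound}, since a derivation for a
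$\Pi$-type contains derivations for its domain and codomain. It also applies to the types built below
from $D$ and the motive $C$, whose values lie in $U_\ell$ and $U_v$.

\begin{proposition}[Inductive declarations]\label{prop:ind}
A model of the declarations $\Env_0$ that precede an inductive declaration extends to a model that
includes this declaration.
\end{proposition}

\begin{proof}
The first four steps treat one level instance at a time.

\emph{The operator.}
The elements of $\sem{T_D}$ are the families $X$ with $X(p,z)\in U_\ell$ for all parameter tuples $p$
and index tuples $z$. One of them is the constant family $\mathbf 1$ with value $\{\emptyset\}$. Give
$D$ the value $X$, and give its other instances the value $\mathbf 1$. This is a model of $\Env_0$ with
$D$ as an axiom, so Theorem~\ref{thm:sound} applies to (I1) and (I2). Thus the set
$Y_k^X(p)=\sem{\Delta_k}$ of field tuples is defined. For $y$ in this set and
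$\theta\in\sem{\Theta_j}$, the values $t_k(p,y)$ of $\bar t_k$ and $s_j(p,y,\theta)$ of $\bar s_j$ are
index tuples, because $X$ can be applied to them. By (I3), these values, the sets $\sem{\Theta_j}$,
and the values of the non-recursive $B_j$ do not depend on $X$. Hence $Y_k^X(p)$ grows with $X$. Let
$[k,y]$ be the tagged tuple $(k,y)$ if $\ell>0$, and $\emptyset$ if $\ell=0$. Then
\[
 \Phi(X)(p,z)=\{[k,y]\mid y\in Y_k^X(p),\ t_k(p,y)=z\}
\]
is monotone in $X$.

\emph{A bound.}
For each $p$ there is $W_p\in U_\ell$ such that, if $X(p,z)\subseteq W_p$ for all $z$, the same holds
for $\Phi(X)$. For $\ell=0$, take $\{\emptyset\}$. For $\ell>0$, (I2) gives
$Y_k^{\mathbf 1}(p)\in U_\ell$. Let $H$ be the transitive closure of $\bigcup_k Y_k^{\mathbf 1}(p)$.
Choose an infinite regular cardinal $\alpha$ with $|H|<\alpha<\kappa_{\ell-1}$, and put
$W_p=V_\alpha\supseteq H$. Given $y\in Y_k^X(p)$, replace each recursive field by the constant function
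with value $\emptyset$ on the same tuples. By (I4) the result lies in $Y_k^{\mathbf 1}(p)$. So the
non-recursive fields of $y$ lie in $H$, and each recursive field is a curried function whose
successive domains are subsets of $H$ and whose final values lie in $V_\alpha$. By regularity, a
function from a subset of $H$ to $V_\alpha$ lies in $V_\alpha$. Hence $(k,y)\in V_\alpha$.

\emph{The family and its constructors.}
The stages $X_\beta=\bigcup_{\gamma<\beta}\Phi(X_\gamma)$ increase and stay within the sets $W_p$. They
therefore reach a least fixed point $\mu\in\sem{T_D}$. Put $\nu(D)=\mu$ and $\nu(c_k)(p,y)=[k,y]$.
Since $\Phi(\mu)=\mu$, (M1) holds for these constants.

\emph{The recursor.}
Fix $p$ and let $Z=\{(z,x)\mid x\in\mu(p,z)\}$. The values of the motive are the functions
$C\colon Z\to U_v$. For $y\in Y_k^\mu(p)$, the points
\[
 \xi_k(y)=(t_k(p,y),[k,y]),\qquad \xi_{k,j}(y,\theta)=(s_j(p,y,\theta),y_j(\theta))
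\]
lie in $Z$. These are the points to which $M_k$ applies $C$. The applications are coarsely typed, as
in Lemma~\ref{lem:embed}(2), so $\sem{M_k}$ and $\sem{T_{\rec}}$ are defined.

Fix $q=(p,C,m)\in\sem\Xi$, and define $r(\xi)\in C(\xi)$ by recursion on the stage at which
$\xi\in Z$ first appears. If that stage is $\gamma+1$, choose $k$ and $y\in Y_k^{X_\gamma}(p)$ with
$\xi=\xi_k(y)$. The points $\xi_{k,j}(y,\theta)$ appear by stage $\gamma$, so we may put
\begin{equation}\label{eq:rec}
 r(\xi_k(y))=m_k\Big(y,\ \big(\theta\mapsto r(\xi_{k,j}(y,\theta))\big)_j\Big).
\end{equation}
This lies in $C(\xi)$ because $m_k\in\sem{M_k}$. Setting $\nu(\rec)(q,\xi)=r(\xi)$ gives (M1).

If $v>0$, then $\xi_k(y)$ determines $k$ and $y\in Y_k^\mu(p)$. For $\ell>0$ they can be read off
$[k,y]$. For $\ell=0$ the family is a subsingleton: there is only one $k$, each forced field is an
entry of $t_k(p,y)$, and each other field is $\emptyset$. So for $v>0$, equation~\eqref{eq:rec} holds
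for all $k$ and all $y\in Y_k^\mu(p)$, and its right side is the value of $R_k$ at $(q,y)$.

\emph{Computation.}
It remains to check (M2), now with all instances valued. Let $t=\rec\,\bar q\,\bar e\,w$, with
$w=c_k\,\bar q'\,\bar a$, have a value at some $\G$ and $\rho$. If $t$ is a proof, so is its reduct.
Otherwise each proper prefix of $t$ denotes a function with nonempty domain and is therefore data. So
$v>0$, the arguments have values $q\in\sem\Xi$ and $(z,x)\in Z$, and $\sem t=r(z,x)$. Write
$(z,x)=\xi_{k'}(y)$. We claim that $k'=k$, and that $\sem{y_j\sigma}$ is the $j$-th entry of $y$ for
every field that is data.
\begin{itemize}[leftmargin=1.4em]
\item If $\ell=0$, there is one constructor, and every unforced field is a proof.
\item If $\ell>0$, then $w$ is data, so $x=(k,\sem{\bar a})$, whichever instance of $c_k$ occurs in
  $w$. This gives $k'=k$ and the claim for the unforced fields.
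\item In both cases, a field forced at position $i$ is the $i$-th entry of $t_k(p,y)=z$. That entry is
  $\sem{e_i}=\sem{y_j\sigma}$.
\end{itemize}
The substitution $\sigma$ is typed by Lemma~\ref{lem:sr}. By Lemma~\ref{lem:subst}, $\sem{R_k\sigma}$
is the value of $R_k$ at $(q,y)$, which is $\sem t$ by \eqref{eq:rec}.
\end{proof}

\section{Consistency}
\label{sec:consistency}

\begin{definition}[Obligation]\label{def:obligation}
The stratified model assigns values to constants in the order of their declaration. A definition
receives the value of its body, an inductive declaration the values of Proposition~\ref{prop:ind}, and
each instance $c$ of an axiom a chosen element of $\sem{T_c}$. The environment \emph{meets its
obligation} if these choices can all be made.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction that these values form a model of each initial segment of $\Env$. For an axiom,
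Theorem~\ref{thm:sound} shows that $\sem{T_c}$ is defined, and that it is a subset of $\{\emptyset\}$
if $c$ is a proof. So $\sem c$ is the chosen element, and (M1) holds. For a definition, the same
theorem places the value of the body in $\sem{T_c}$. The constant and its body are classified alike
and so have the same value, in every context by weakening. This gives (M1) and (M2). Inductive
declarations are covered by Proposition~\ref{prop:ind}.

By Theorem~\ref{thm:sound}, a closed type with a closed inhabitant has a nonempty value. But
$\sem\False=\emptyset$ because $\False$ has no constructors, and
$\sem{\Pi P{:}\Prop.\,P}=\emptyset$ because $\emptyset\in U_0$.
\end{proof}

\paragraph{The hypothesis of the book.}
The book states its theorem for well-formed environments whose declarations are typed in
$\mathcal K_1$ and which meet their obligation. Its interpretation has the clauses of
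Definition~\ref{def:value} and the values of Definition~\ref{def:obligation}, with two differences. It
omits the side condition for $\Sigma$ and the requirement that a term be a proof or data. It also
selects clauses by another test. There, a term is a proof if some term with the same erasure checks in
$\mathcal K_1$, in an entrywise joinable context, against a type formed at level $0$; and it is a
proposition if such a term infers a universe of level $0$.

\begin{proposition}[Comparison of obligations]\label{prop:same}
An environment that satisfies the hypotheses of the book's Theorem~2.46 meets its obligation in the
sense of Definition~\ref{def:obligation}.
\end{proposition}

\begin{proof}
The rules of $\mathcal K_1$ are the rules for term formers in Figure~\ref{fig:decl}, read in a
checking or an inferring mode. Types are matched up to $\equiv$, or up to a subsumption generated by
$\equiv$, $\le_c$, and covariance in codomains. Both relations imply $\approx$. So, as in
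Lemma~\ref{lem:embed}(1), every $\mathcal K_1$ derivation gives a coarse derivation. By context
conversion, a proof in the book's sense is a proof in the sense of Definition~\ref{def:sort}, and a
proposition in the book's sense has sort $0$.

Now take a subterm of a declared type or body. The derivation of the declaration gives it a type, and
by the conventions of $\mathcal K_1$ that type comes with a universe in which it is formed. If the
level is $0$, the subterm is a proof in both senses. If the level is positive, the subterm is data,
and by Proposition~\ref{prop:sorts} it is a proof in neither sense. The same argument applies to the
universe of a $\Pi$- or $\Sigma$-type. The two interpretations thus select the same clauses, and they
agree wherever both are defined. The proof of Theorem~\ref{thm:main} shows that our values for each
declaration are defined once the earlier axioms have been given elements. By induction along the
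environment, the elements chosen in the book's model therefore serve for
Definition~\ref{def:obligation}.
\end{proof}

\section{Scope}
\label{sec:scope}

Table~\ref{tab:compare} sets the two proofs side by side. The present argument concerns soundness and
consistency only. The book also uses its bidirectional systems to verify a type checker, and that use
is not replaced. Like the book's proof, this one relies on the absence of an inclusion of $\Prop$ in
the data universes, since with that inclusion subsumption would not preserve sorts. The proof given
here has not been machine-checked.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Step & In the book & Here\\
\midrule
Auxiliary typing & $\mathcal K_0$ and $\mathcal K_1$ (Definition 2.34) & Figure~\ref{fig:coarse}\\
Preservation of typing & annotated reduction (Lemmas 2.35, 2.41) & Lemma~\ref{lem:sr}\\
Lifting of reduction steps & Lemmas 2.35, 2.41 & not needed\\
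Sort agreement & Lemmas 2.36, 2.42 & Proposition~\ref{prop:sorts}\\
Transitivity of subsumption & Lemma 2.40 & not needed\\
Invariance of values & Lemma 2.38 & Lemmas~\ref{lem:subst}, \ref{lem:red}\\
Soundness & Theorems 2.39, 2.43 & Theorem~\ref{thm:sound}\\
Annotation of derivations & Proposition 2.44 & not needed\\
Annotation of environments & Lemma 2.45 & not needed\\
\bottomrule
\end{tabular}
\caption{The steps of the two consistency proofs.}
\label{tab:compare}
\end{table}

\end{document}
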